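# Sharp Best-Case Label Complexity for Active Huber Regression on Diffuse Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Active Huber regression on a design with $n$ rows and rank $r$ was recently shown to have worst-case label complexity $\widetilde\Theta(\min\{n,r/\varepsilon^2\})$, with a lower bound proved on repeated coordinate vectors [17]. We determine, up to absolute constants, how many labels a better design can save. Call a design *diffuse* if its leverage scores are $O(r/n)$, or if every vector $y$ in its column space satisfies $\|y\|_1=\Omega(\sqrt n\,\|y\|_2)$. On every diffuse design, an adaptive algorithm that returns a $(1+\varepsilon)$-approximation with probability 0.99 needs
$$\Omega\Big(\min\Big\{n,\ \frac1{\varepsilon^2}+\frac{r}{\varepsilon^2\log(e/\varepsilon)}\Big\}\Big)$$
labels in worst-case expectation. With probability 0.99, a standard Gaussian design admits a matching nonadaptive algorithm, valid for arbitrary responses. Thus the rate $r/\varepsilon^2$ can be beaten on diffuse designs, and the largest possible saving is a factor of order $\min\{r,\log(e/\varepsilon)\}$. We also determine how this saving depends on the number of distinct row directions. The same arguments give the exact order of the sample complexity of agnostic Huber regression with independent Gaussian features.

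## 1 Introduction

Huber regression [11] penalizes residuals quadratically up to a threshold and linearly beyond it. In its active form, the design $A$ is known, the response $b$ is arbitrary and hidden, and the learner pays for each coordinate of $b$ that it reads. The aim is to fit the whole pool almost as well as a learner that reads every label.

For least squares, the worst-case cost is $\Theta(r/\varepsilon)$ labels [5]. For least absolute deviations it is $\widetilde\Theta(r/\varepsilon^2)$ [4, 18]. Musco, Musco, Woodruff, and Yasuda [16] obtained a Huber bound with rank exponent $4-2\sqrt2$. Building on the sparsifiers of Jambulapati et al. [12], the manuscript [17] improved this to $O(r\log^6(2n)+r\varepsilon^{-2}\log^4(2n))$. It also constructed a design that needs $\Omega(\min\{n,r/\varepsilon^2\})$ labels for small $\varepsilon$.

These results leave open the cost of an ordinary design. The hard instances in [4, 17, 18] repeat coordinate vectors, so they split into $r$ independent coin-testing problems. A Gaussian matrix has no such decomposition. Its complexity could be as large as $r/\varepsilon^2$, the rate suggested by uniform convergence. It could also be closer to $r/\varepsilon+1/\varepsilon^2$, since averaging over many directions creates curvature. We show that neither formula is correct.

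**Our results.** Put
$$\nu:=\min\{r,\ \log(e/\varepsilon),\ \log(eN/r)\},\tag{1.1}$$
where $N$ bounds the number of distinct rows up to scaling. Every diffuse design requires
$$\Omega\Big(\min\Big\{n,\ \frac{r}{\varepsilon^2\nu}\Big\}\Big)\tag{1.2}$$
labels, even with adaptive queries. Conversely, suppose that $N$ divides $n$ and is at least a large constant times $r$. Then $N$ Gaussian rows, each repeated $n/N$ times, attain (1.2) with probability 0.99.

The case $N=n$ gives the rate in the abstract. When $\varepsilon\le e^{-r}$, that rate is $\min\{n,1/\varepsilon^2\}$, with no dependence on the rank. At the other extreme, the lower bound for $N=r$ recovers that of [17]. A saving by a large factor $L$ over $\min\{n,r/\varepsilon^2\}$ requires $re^{\Omega(L)}$ row directions.

The upper bound comes from the geometry of the set of near-minimizers. A near-minimizer can move only an $O(\varepsilon)$ fraction of the moderate residuals far across zero. We apply this observation to as many as $1/\varepsilon$ near-minimizers at once and then use Sudakov's inequality. This shows that the whole set has small Gaussian width, for every response. The centered transfer lemma of [17] works on a full Huber ball, which does not have this smaller width.

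The lower bound plants a Gaussian parameter in the Lewis position of the given design. The labels make the expected loss almost flat over a range of order $\sqrt\nu$, with just enough curvature to identify the parameter. A logarithmic Sobolev inequality limits the information in adaptive queries. A volumetric argument controls the fluctuations of the finite pool without losing a logarithm.

Several ingredients have earlier sources. Centering, contraction, and biased labels appear in [4, 18], and localization for active Huber regression appears in [16, 17]. Our small-loss case follows Mendelson's small-ball method [15]. The use of Šidák's inequality to measure an intersection of slabs follows Gluskin [10]. Bounding mutual information through a logarithmic Sobolev inequality is the approach of Aras et al. [1]. The contributions here are the width bound for arbitrary responses and the matching construction on arbitrary diffuse designs.

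**Organization.** Section 2 states the results. Sections 3 and 4 prove the upper and lower bounds. Section 5 discusses related work and what remains open. The appendices verify the Gaussian conditions and prove two consequences.

## 2 Problem, model, and main results

Let $H(t)=t^2/2$ for $|t|\le1$ and $H(t)=|t|-1/2$ otherwise, and put
$$F_b(x):=\sum_{i=1}^nH(a_i^{\mathsf T}x-b_i).$$
Only the column space matters, so we take $A\in\mathbb R^{n\times r}$ to have full column rank. Logarithms are natural, $\|\cdot\|$ is the Euclidean or operator norm, and $c,C$ are positive absolute constants that may change between occurrences.

Fix $0<\varepsilon\le1$. An algorithm *succeeds* if its output satisfies
$$F_b(\widehat x)\le(1+\varepsilon)\min_xF_b(x).\tag{2.1}$$
Let $Q$ be the number of distinct labels it reads. Define $\mathcal Q(A,\varepsilon)$ as the infimum of $\sup_b\mathbb EQ$ over adaptive randomized algorithms that succeed with probability at least 0.99 for every fixed $b$. Both the algorithm and the response may depend on $A$.

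The square-root criterion of [17] replaces $\varepsilon$ by $2\varepsilon+\varepsilon^2$ and changes only constants. Other Huber widths are obtained by rescaling $x$ and $b$.

The identity matrix padded with zero rows needs only $r$ labels. A lower bound for all designs must therefore discount such padding. Define the *effective pool size*
$$n_*(A):=\max\left\{\frac{r}{\max_i a_i^{\mathsf T}(A^{\mathsf T}A)^{-1}a_i},\ \ \min_{x\ne0}\frac{\|Ax\|_1^2}{\|Ax\|^2}\right\}\in[r,n].\tag{2.2}$$
The diffuse designs are those with $n_*(A)=\Omega(n)$.

For $N$ dividing $n$, a *replicated Gaussian design* consists of independent vectors $v_1,\dots,v_N\sim\mathcal N(0,I_r)$, each repeated in $n/N$ consecutive rows. Throughout, $\nu\ge1$ is given by (1.1).

**Theorem 2.1 (Nonadaptive upper bound).** *There are absolute constants $C_0,C,\kappa>0$ with the following property. Fix $0<\varepsilon\le1$ and $N\ge C_0r$ dividing $n$. With probability at least 0.99, a replicated Gaussian design $A$ has $n_*(A)\ge\kappa n$ and admits a nonadaptive algorithm that reads at most*
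$$\min\Big\{n,\ \frac{Cr}{\varepsilon^2\nu}\Big\}$$
*labels and succeeds with probability at least 0.99 for every fixed $b\in\mathbb R^n$.*

The converse needs no randomness in the design.

**Theorem 2.2 (Adaptive lower bound for every design).** *Let $A\in\mathbb R^{n\times r}$ have rank $r$, and suppose that its rows lie on at most $N$ lines through the origin. For every $0<\varepsilon\le1$,*
$$\mathcal Q(A,\varepsilon)\ge c\min\Big\{n_*(A),\ \frac{r}{\varepsilon^2\nu}\Big\}.$$

Together the theorems identify the easiest diffuse designs, up to constants.

**Corollary 2.3 (Best-case label complexity).** *Fix $0<\varepsilon\le1$.*

*(a) Let $N\ge C_0r$ divide $n$. Among rank-$r$ designs with $n$ rows, at most $N$ row directions, and $n_*(A)\ge\kappa n$,*
$$\inf_A\mathcal Q(A,\varepsilon)=\Theta\Big(\min\Big\{n,\frac r{\varepsilon^2\nu}\Big\}\Big).$$

*(b) For all $n\ge r$, a standard Gaussian $n\times r$ matrix satisfies, with probability at least 0.99,*
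$$\mathcal Q(A,\varepsilon)=\Theta\Big(\min\Big\{n,\ \frac1{\varepsilon^2}+\frac r{\varepsilon^2\log(e/\varepsilon)}\Big\}\Big).\tag{2.3}$$

*Proof.* Part (a) combines the two theorems. For (b), take $N=n$. When $n<C_0r$, reading every label matches Theorem 2.2, because $n_*\ge r$ and $\varepsilon\nu\le1$. Otherwise both theorems apply.

It remains to simplify the rate. If $n\ge r/\varepsilon$, the third term in (1.1) can be omitted. If $n<r/\varepsilon$, both $\min\{n,r/(\varepsilon^2\nu)\}$ and the minimum in (2.3) equal $n$. □

The same rate governs learning from independent examples. The proof is in Appendix B.

**Corollary 2.4 (Agnostic regression with Gaussian features).** *Let $0<\varepsilon\le1$, and consider all joint laws of $(a,b)$ with $a\sim\mathcal N(0,I_r)$ and $\mathbb E|b|<\infty$. The number of independent examples necessary and sufficient to minimize $\mathbb EH(a^{\mathsf T}x-b)$ within a factor $1+\varepsilon$, with probability 0.99 under every such law, is*
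$$\Theta\Big(\frac1{\varepsilon^2}+\frac r{\varepsilon^2\log(e/\varepsilon)}\Big).$$

**Proof mechanism.** In both bounds, $\sqrt\nu$ measures how much larger the residuals must be than a typical change in prediction if the loss is to stay nearly flat in many directions. Larger residuals raise the optimum, and hence the error that (2.1) permits.

## 3 The nonadaptive upper bound

We use a formulation that covers both pools and populations. Let $(a,b)$ be a random pair with $\mathbb E|b|<\infty$. For a pool, it is a uniformly chosen row and its label. The sample consists of independent pairs $(\tilde a_j,\tilde b_j)$, $j\le m$, whose laws average to the law of $(a,b)$. Write $\widehat{\mathbb E}$ for the sample mean.

Let $g\sim\mathcal N(0,I_r)$, and let $w(V):=\mathbb E\sup_{h\in V}g^{\mathsf T}h$ denote Gaussian width. We impose three conditions, with a constant $K\ge1$ and an integer $s\ge2$. None involves the labels.

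- **(G1)** Every unit vector $h$ satisfies $\mathbb E(a^{\mathsf T}h)^2\le K$ and $\mathbb E\min\{|a^{\mathsf T}h|,1\}\ge1/K$.
- **(G2)** Every nonempty $T\subset\mathbb R^r$ with $|T|\le s$ satisfies
$$\mathbb P\Big(\max_{h\in T}a^{\mathsf T}h\le1\Big)\le\mathbb P\Big(\max_{h\in T}g^{\mathsf T}h\le1\Big)+0.2.$$
- **(G3)** The sample satisfies $\mathbb E\|\sum_j\tilde a_j\tilde a_j^{\mathsf T}\|\le Km$ and $\mathbb E\max_j\|\tilde a_j\|^2\le K(r+\log m)$.

### 3.1 Rare exceedances force small width

In the next lemma, $\chi$ may depend on $a$ in any way. It will record which residuals are moderate and which direction moves each one across zero.

**Lemma 3.1 (Width bound).** *Assume (G2). Let $\chi\in\{-1,0,1\}$ be jointly distributed with $a$, with $\mathbb P(\chi\ne0)\ge0.9$. Let $V\subset\mathbb R^r$ be nonempty, and suppose that every $h\in V$ satisfies*
$$\|h\|\le\rho,\qquad\mathbb P(\chi\,a^{\mathsf T}h>1)\le\frac1{10s}.$$
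*Then*
$$w(V)\le C(1+\rho)\Big(1+\sqrt{\frac r{\log s}}\Big).$$

*Proof.* First take a nonempty $T\subset V$ with $|T|\le s$. By a union bound, with probability at least 0.8 we have both $\chi\ne0$ and $\max_{h\in T}\chi a^{\mathsf T}h\le1$. One of the two signs accounts for at least half of this probability. Applying (G2) to $T$ or to $-T$, and using the symmetry of $g$, gives
$$\mathbb P\Big(\max_{h\in T}g^{\mathsf T}h\le1\Big)\ge0.2.$$
The maximum is a $\rho$-Lipschitz function of $g$, so its variance is at most $\rho^2$. Chebyshev's inequality gives
$$w(T)\le1+\sqrt5\,\rho.\tag{3.1}$$

Sudakov's inequality states that $s$ points with pairwise distances at least $\eta$ have Gaussian width at least $c\eta\sqrt{\log s}$ [13, 20]. Choose $\eta=C(1+\rho)/\sqrt{\log s}$ with $C$ large. Then (3.1) shows that $V$ contains no $s$ such points.

A maximal $\eta$-separated subset $T$ of $V$ therefore has fewer than $s$ points, and every point of $V$ is within distance $\eta$ of it. Hence $w(V)\le w(T)+\eta\sqrt r$. Apply (3.1) to this $T$. □

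### 3.2 Centered increments on a set of small width

The following standard estimate converts width into sampling error.

**Lemma 3.2 (Sampling error).** *Assume (G3). Let $V$ be bounded and contain zero. Let $\varphi_{a,b}:\mathbb R\to\mathbb R$ be 1-Lipschitz functions with $\varphi_{a,b}(0)=0$. Then*
$$\mathbb E\sup_{h\in V}\big|(\widehat{\mathbb E}-\mathbb E)\varphi_{a,b}(a^{\mathsf T}h)\big|\le C\sqrt{K/m}\;w(V).$$

*Proof.* Symmetrization and the contraction principle [13, Lemma 6.3 and Theorem 4.12] bound the left side by
$$\frac4m\,\mathbb E\sup_{h\in V}\Big|\sum_j\sigma_j\tilde a_j^{\mathsf T}h\Big|,$$
where the $\sigma_j$ are independent signs. Replacing the signs by standard Gaussians costs a factor $\sqrt{\pi/2}$.

Conditional on the sample, the resulting Gaussian vector has covariance $\Sigma=\sum_j\tilde a_j\tilde a_j^{\mathsf T}\preceq\|\Sigma\|I$. Adding an independent Gaussian of covariance $\|\Sigma\|I-\Sigma$ can only increase the expected supremum, by Jensen's inequality. That expectation is therefore at most $\|\Sigma\|^{1/2}w(V\cup-V)\le2\|\Sigma\|^{1/2}w(V)$. Now use (G3). □

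### 3.3 Localization and the algorithm

**Proposition 3.3 (The sampled minimizer).** *Let $0<\varepsilon\le1/2$ and $2\le s\le1/\varepsilon$, and assume (G1)–(G3). There is $C_K$, depending only on $K$, such that the following holds whenever*
$$m\ge\frac{C_K}{\varepsilon^2}\Big(1+\frac r{\log s}\Big).\tag{3.2}$$
*With probability at least 0.99, the sampled objective $\widehat{\mathbb E}H(a^{\mathsf T}x-b)$ attains its minimum, and each minimizer is a $(1+\varepsilon)$-approximate minimizer of $f(x):=\mathbb EH(a^{\mathsf T}x-b)$.*

*Proof.* By (G1), $f$ is coercive. Let $x_*$ minimize it, and put $R=f(x_*)$ and $z=a^{\mathsf T}x_*-b$. Define
$$\Delta(h):=\mathbb E[H(z+a^{\mathsf T}h)-H(z)],$$
and let $\widehat\Delta$ be its sample version. Optimality gives $\mathbb E[H'(z)a]=0$. Therefore
$$\Delta(h)=\mathbb ED_z(a^{\mathsf T}h),\qquad D_z(t):=H(z+t)-H(z)-H'(z)t\ge0.$$

The function $\widehat\Delta$ is convex and vanishes at zero. If it is positive on the boundary of a compact convex neighborhood of zero, it attains its minimum, and all its minimizers lie in that neighborhood. We find such a neighborhood in each of two cases.

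*Large loss: $R\ge1/(16K)$.* Put
$$V:=\{h:\Delta(h)\le\varepsilon R\},\qquad\tau:=10R+5\le(10+80K)R.$$
Since $|t|\le H(t)+1/2$, Markov's inequality gives $\mathbb P(|z|\le\tau)\ge0.9$. For $h\in V$,
$$\|h\|/K\le\mathbb E|a^{\mathsf T}h|\le\mathbb E|z+a^{\mathsf T}h|+\mathbb E|z|\le3R+1\le\tau.$$

Set $\chi=-\operatorname{sign}(z)\mathbf 1\{|z|\le\tau\}$, with $\operatorname{sign}(0)=1$. If $0\le z\le\tau$ and $t<-3\tau$, then
$$D_z(t)=\int_0^{|t|}\big(H'(z)-H'(z-v)\big)\,dv\ge\tau,$$
because the integrand is nonnegative and is at least one on $[2\tau,3\tau]$. The case $z<0$ is symmetric. Thus every $h\in V$ satisfies
$$\mathbb P(\chi\,a^{\mathsf T}h>3\tau)\le\frac{\varepsilon R}\tau\le\frac1{10s}.$$

Apply Lemma 3.1 to $V/(3\tau)$, and then apply Lemma 3.2. For a constant $C_K'$ depending only on $K$,
$$\mathbb E\sup_V|\widehat\Delta-\Delta|\le\frac{C_K'R}{\sqrt m}\Big(1+\sqrt{\frac r{\log s}}\Big)\le\frac{\varepsilon R}{200}.$$
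With probability at least 0.99, the supremum is at most $\varepsilon R/2$. On the boundary of $V$ we have $\Delta=\varepsilon R$, so $\widehat\Delta>0$ there.

*Small loss: $R<1/(16K)$.* Let $E=\{|z|\le1/2\}$. Its complement has probability at most $8R\le1/(2K)$. Since $\log s\le1/\varepsilon$, condition (3.2) gives $m\ge C_K\max\{r/\varepsilon,1/\varepsilon^2\}$. By (G1) and Lemma 3.2 on the unit ball, with probability at least 0.995,
$$\widehat{\mathbb E}\big[\mathbf 1_E\min\{|a^{\mathsf T}u|,1\}\big]\ge\frac1{4K}\qquad\text{for all unit }u.\tag{3.3}$$

On $E$ we have $|H'(z+v)-H'(z)|\ge\min\{|v|,1/2\}$, so $D_z(t)\ge H(t)/2$. Also $H(\lambda t)\ge\frac12\lambda^2\min\{|t|,1\}^2$ for $0<\lambda\le1$. Put $\zeta=\widehat{\mathbb E}[H'(z)a]$. Then (3.3) and Cauchy–Schwarz give
$$\widehat\Delta(\lambda u)\ge\frac{\lambda^2}{64K^2}-\lambda\|\zeta\|\qquad(\|u\|=1,\ 0<\lambda\le1).\tag{3.4}$$

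The vector $\zeta$ has mean zero, and $H'(z)^2\le2H(z)$. Symmetrization, Cauchy–Schwarz, and (G3) yield
$$\mathbb E\|\zeta\|\le\frac2m\sqrt{2mR}\,\sqrt{K(r+\log m)}.$$
Moreover $(r+\log m)/m\le r/m+m^{-1/2}\le2\varepsilon/\sqrt{C_K}$.

If $R>0$, take $\lambda=\sqrt{\varepsilon R/K}$. For large $C_K$, Markov's inequality gives $\|\zeta\|<\lambda/(64K^2)$ with probability at least 0.995. By (3.4), every sampled minimizer then has $\|h\|\le\lambda$. Since $D_z(t)\le t^2/2$, it satisfies $\Delta(h)\le K\lambda^2/2\le\varepsilon R$.

If $R=0$, then $\zeta=0$ almost surely, and (3.4) shows that zero is the unique sampled minimizer. □

We now specialize to a pool. Stratification prevents any repeated row from being sampled too often.

**Stratified algorithm.**

1. Set $m=\lceil Cr/(\varepsilon^2\nu)\rceil$. If $m\ge n$, read every label and minimize $F_b$.
2. Otherwise draw independent $t_j$ uniformly from $((j-1)/m,j/m]$, and put $i_j=\lceil nt_j\rceil$ for $j\le m$.
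3. Read these labels and return a minimizer of $\sum_jH(a_{i_j}^{\mathsf T}x-b_{i_j})$.

The laws of the $i_j$ average to the uniform law on the rows. Appendix A proves the remaining hypotheses.

**Lemma 3.4 (Gaussian pools).** *There are absolute constants $K$ and $C_0\ge16$ with the following property. Let $N\ge C_0r$ divide $n$, let $m\ge r$, and let $2\le s\le(N/r)^{1/4}$. With probability at least 0.99, a replicated Gaussian design satisfies (G1)–(G3) for the stratified sample.*

*Proof of Theorem 2.1.* Adjusting constants, we may assume $\varepsilon\le1/2$. Take
$$s=\big\lfloor\min\{1/\varepsilon,(N/r)^{1/4}\}\big\rfloor.$$
Then $\log s\ge c\min\{\log(e/\varepsilon),\log(eN/r)\}$, so $1+r/\log s\le Cr/\nu$. On the event of Lemma 3.4, Proposition 3.3 applies to every fixed response. Finally, (G1) gives $\|Ah\|_1^2/\|Ah\|^2\ge n/K^3$ for all $h\ne0$, so we may take $\kappa=K^{-3}$. □

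## 4 Matching lower bound against adaptive queries

Zero rows can be given label zero and discarded. By Lewis's theorem [14, 6], an invertible change of variables puts the remaining rows in the form
$$a_i=\ell_iu_i,\qquad\ell_i>0,\qquad\|u_i\|=1,\qquad\sum_i\ell_iu_iu_i^{\mathsf T}=I_r.$$
This change preserves $\mathcal Q$, $n_*$, and the number of row directions. Let $\mu$ be the probability measure that gives mass $\mu_i=\ell_i/r$ to $u_i$. Then
$$\int uu^{\mathsf T}\,d\mu=I_r/r.\tag{4.1}$$
Except for Lemma 4.2, the lemmas below hold for any probability measure on the unit sphere satisfying (4.1).

### 4.1 A nearly flat scalar loss

Fix $M\ge1$, $0<\beta\le1/(8M)$, and $\delta=1/200$. Write $\bar t$ for the projection of $t$ onto $[-M,M]$. For $\xi\in\mathbb R$, let $P_\xi$ have density $\beta$ on $(-M,M)$ and atoms
$$P_\xi(\{\pm M\})=\tfrac12-\beta M\pm\beta\bar\xi\ \ge\ \tfrac14.\tag{4.2}$$
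Given a parameter $\theta$, direction $u$ receives a label drawn from $P_{u^{\mathsf T}\theta}$. The expected absolute loss is
$$\mathcal L_\theta(x):=\int\mathbb E_{y\sim P_{u^{\mathsf T}\theta}}|u^{\mathsf T}x-y|\,d\mu(u).$$
We restrict $\theta$ to the convex set on which clipping has little effect,
$$\Theta:=\Big\{\theta:\int(|u^{\mathsf T}\theta|-M)_+^2\,d\mu\le\varepsilon^2\Big\}.\tag{4.3}$$

To measure estimation error, define
$$\phi(t):=2M^2H(t/M),\qquad\Psi(h):=\int\phi(u^{\mathsf T}h)\,d\mu.$$
The function $\sqrt\phi$ is even, vanishes at zero, and is increasing and concave on $[0,\infty)$. It is therefore subadditive, as in [17, Lemma 3.1], and $\sqrt{\Psi(h-h')}$ is a metric. Directly from the definition,
$$\phi(t)\le\min\{t^2,2M|t|\},\qquad(\bar t-\bar t')^2\le4\phi(t-t').\tag{4.4}$$

**Lemma 4.1 (Expected curvature).** *For $\theta\in\Theta$ and $x\in\mathbb R^r$,*
$$\mathcal L_\theta(x)-\mathcal L_\theta(\theta)\ge\frac\beta3\Psi(x-\theta)-2\varepsilon.$$

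*Proof.* For $|t|<M$, the distribution function of $y\sim P_\xi$ is $1/2+\beta(t-\bar\xi)$. The derivative of $\mathbb E|t-y|$ is thus $2\beta(t-\bar\xi)$ there, and it is $\operatorname{sign}(t)$ for $|t|>M$. Integrating,
$$\mathbb E|t-y|-\mathbb E|\xi-y|=\beta(\bar t-\bar\xi)^2+|t-\bar t|-|\xi-\bar\xi|.$$
Write $t-\xi=(\bar t-\bar\xi)+(t-\bar t)-(\xi-\bar\xi)$. Subadditivity of $\sqrt\phi$, (4.4), and $2\beta M\le1$ give
$$\frac\beta3\phi(t-\xi)\le\beta(\bar t-\bar\xi)^2+|t-\bar t|+|\xi-\bar\xi|.$$
Combine the displays with $t=u^{\mathsf T}x$ and $\xi=u^{\mathsf T}\theta$, and integrate. By (4.3), $\int|\xi-\bar\xi|\,d\mu\le\varepsilon$. □

For a finite pool, draw independent $y_i\sim P_{u_i^{\mathsf T}\theta}$ and put
$$L_y(x):=\sum_i\mu_i|u_i^{\mathsf T}x-y_i|.$$

**Lemma 4.2 (Finite-pool fluctuation).** *For every fixed $\theta$, the process*
$$X(h):=[L_y(\theta+h)-L_y(\theta)]-[\mathcal L_\theta(\theta+h)-\mathcal L_\theta(\theta)]$$
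*satisfies*
$$\mathbb E\sup_{\Psi(h)\le\delta^2}|X(h)|\le C\sqrt{r/n_*(A)}.$$

*Proof.* Let $B=\{h:\Psi(h)\le\delta^2\}$. For $h,h'\in B$, put $t_i=u_i^{\mathsf T}(\theta+h)$ and $t_i'=u_i^{\mathsf T}(\theta+h')$. When $|y|\le M$, we have $|t-y|=|\bar t-y|+|t-\bar t|$. Hence $|t_i-y_i|-|t_i'-y_i|$ is a constant plus a variable of magnitude at most $|\bar t_i-\bar t_i'|$. By Hoeffding's lemma, $X(h)-X(h')$ is subgaussian with variance proxy
$$\sum_i\mu_i^2(\bar t_i-\bar t_i')^2\le\frac4{n_*}\Psi(h-h').\tag{4.5}$$

We verify this inequality for each term in (2.2). Suppose first that $n_*$ equals the first term. Since $A^{\mathsf T}A\preceq(\max_i\ell_i)I$, the row with the largest $\ell_i$ has leverage at least $\max_i\ell_i$. Thus every $\mu_i\le1/n_*$, and (4.4) gives (4.5).

If $n_*$ equals the second term, the left side of (4.5) is at most $n_*^{-1}\big(\sum_i\mu_i|t_i-t_i'|\big)^2$. By Jensen's inequality,
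$$\phi\Big(\sum_i\mu_i|t_i-t_i'|\Big)\le\Psi(h-h')\le4\delta^2<M^2.$$
The argument of $\phi$ is therefore in the range where $\phi(t)=t^2$, and (4.5) follows again.

The set $B$ is a symmetric convex body. For $0<\eta\le\delta$, a volume comparison covers it by at most $(3\delta^2/\eta^2)^r$ translates of $(\eta^2/\delta^2)B$ centered in $B$. Convexity gives $\Psi\le\eta^2$ on $(\eta^2/\delta^2)B$. Since $X(0)=0$, Dudley's entropy inequality [20] bounds the expected supremum by
$$\frac C{\sqrt{n_*}}\int_0^\delta\sqrt{r\log(3\delta^2/\eta^2)}\,d\eta\le C\sqrt{r/n_*}.\qquad\square$$

### 4.2 The prior and the information in adaptive queries

Let $\gamma$ be standard Gaussian measure on $\mathbb R^r$. Our prior is $\gamma_\Theta$, the measure $\gamma$ conditioned on $\Theta$. The three terms in $\nu$ correspond to three ways of showing that $\Theta$ is large.

**Lemma 4.3 (Size of the parameter set).** *Suppose that $\mu$ is supported on at most $N$ lines through the origin, where $N=\infty$ is allowed. If $M=2\sqrt\nu$, then $\gamma(\Theta)\ge e^{-r}$.*

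*Proof.* If $\nu=r$, then $\Theta$ contains the ball of radius $2\sqrt r$, which has Gaussian measure at least $3/4$.

For a standard normal variable $Z$, both $\mathbb P(|Z|>M)$ and $\mathbb E(|Z|-M)_+^2$ are at most $e^{-M^2/2}$. If $\nu=\log(e/\varepsilon)$, the integral in (4.3) therefore has Gaussian mean at most $\varepsilon^2/e^2$. Markov's inequality gives $\gamma(\Theta)\ge1/2$.

Finally let $\nu=\log(eN/r)$. The set $\Theta$ contains the intersection of at most $N$ slabs $\{|u^{\mathsf T}\theta|\le M\}$. Šidák's inequality [19] says that the Gaussian measure of an intersection of centered symmetric slabs is at least the product of their measures. Since $N\ge r$,
$$\gamma(\Theta)\ge\big(1-(r/(eN))^2\big)^N\ge e^{-r}.\qquad\square$$

**Lemma 4.4 (Information needed for estimation).** *Suppose that $\gamma(\Theta)\ge e^{-r}$ and $\varepsilon\le\delta$. Let $\theta\sim\gamma_\Theta$. If a random vector $\widehat\theta$ satisfies $\Psi(\widehat\theta-\theta)\le\delta^2$ with probability at least 0.89, then $\mathrm I(\theta;\widehat\theta)\ge r$.*

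*Proof.* Fix $x$, and let $S_x=\{\theta\in\Theta:\Psi(x-\theta)\le\delta^2\}$. By (4.3) and (4.4), every $\theta\in S_x$ satisfies
$$\big\|u^{\mathsf T}\theta-\overline{u^{\mathsf T}x}\big\|_{L_2(\mu)}\le\varepsilon+2\delta\le3\delta.$$
By (4.1), $S_x$ has Euclidean diameter at most $6\delta\sqrt r$. The Gaussian density is at most $(2\pi)^{-r/2}$, and the unit ball has volume at most $(2\pi e/r)^{r/2}$. Hence
$$\gamma_\Theta(S_x)\le e^r(6\delta\sqrt e)^r\le e^{-2r}.$$

The event $\{\theta\in S_{\widehat\theta}\}$ has probability at least 0.89 under the joint law and at most $e^{-2r}$ under the product of the marginals. Data processing for relative entropy gives $\mathrm I(\theta;\widehat\theta)\ge0.89\cdot2r-\log2\ge r$. □

An adaptive algorithm may seek out rows on which $|u^{\mathsf T}\theta|$ is large. Bounding the information by the largest possible squared bias would lose a factor $M^2$. We avoid this loss by using Fisher information.

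For every convex set $\Theta$ with nonempty interior, $\gamma_\Theta$ satisfies the logarithmic Sobolev inequality [3]
$$\operatorname{Ent}(p):=\mathbb E[p\log p]-\mathbb Ep\,\log\mathbb Ep\le\frac12\,\mathbb E\frac{\|\nabla p\|^2}p.\tag{4.6}$$
Here $p$ is any Lipschitz function bounded above and bounded away from zero.

**Lemma 4.5 (Information in a transcript).** *Let $\theta\sim\gamma_\Theta$. Given $\theta$, let $y_i\sim P_{u_i^{\mathsf T}\theta}$ be independent, for finitely many fixed unit vectors $u_i$. If an adaptive randomized algorithm reads $Q$ of these labels and outputs $\widehat\theta$, then*
$$\mathrm I(\theta;\widehat\theta)\le4\beta^2\,\mathbb EQ.$$

*Proof.* Each label has one of three types: $+M$, $-M$, or interior. The value of an interior label is uniform and does not depend on $\theta$. Draw these values in advance for all rows, and include them in the algorithm's seed $\omega$.

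For fixed $\omega$, the algorithm is a finite ternary decision tree. Let $Z$ be the leaf reached, and let $p_z(\theta)$ be the probability of leaf $z$. Each $p_z$ is a product of factors from (4.2) and the constant $2\beta M$, so (4.6) applies. With $\omega$ still fixed,
$$\mathrm I(\theta;Z)=\sum_z\operatorname{Ent}(p_z)\le\frac12\,\mathbb E\|\nabla\log p_Z(\theta)\|^2.$$

For almost every $\theta$, the gradient is a sum of one term per query. Suppose the query has direction $u$, and let $q_\pm$ be its atom probabilities. Conditional on the past, its term equals
$$\pm\frac{\beta u}{q_\pm}\,\mathbf 1\{|u^{\mathsf T}\theta|<M\}$$
with probability $q_\pm$, and zero otherwise. These terms are martingale differences. Each has conditional second moment at most $\beta^2(1/q_++1/q_-)\le8\beta^2$.

Summing up to the stopping time gives $\mathbb E\|\nabla\log p_Z\|^2\le8\beta^2\mathbb EQ$. Average over $\omega$, which is independent of $\theta$, and apply data processing. □

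### 4.3 Proof of the lower bound

**Proposition 4.6 (Lower bound from the parameter set).** *There is an absolute $c_1>0$ with the following property. If $M\ge1$ satisfies*
$$\gamma(\Theta)\ge e^{-r},\qquad\varepsilon M^2\le c_1,\qquad n_*(A)\ge\frac r{\varepsilon^2M^2},$$
*then $\mathcal Q(A,\varepsilon)\ge cr/(\varepsilon^2M^2)$.*

*Proof.* Set $\beta=C_1\varepsilon M$, with $C_1$ chosen below. Take $c_1=\min\{\delta,1/(8C_1)\}$, so that $\varepsilon\le\delta$ and $\beta M\le1/8$.

Draw $\theta\sim\gamma_\Theta$ and then the labels $y_i$. Give the algorithm the response $b_i=\Gamma\ell_iy_i$, where $\Gamma=n/\varepsilon$. Since $|t|-1/2\le H(t)\le|t|$,
$$L_y(x)-\frac\varepsilon2\le\frac{F_b(\Gamma x)}{\Gamma r}\le L_y(x).$$
Also $\min L_y\le L_y(0)\le M$. On success, the rescaled output $\widehat\theta=\widehat x/\Gamma$ therefore satisfies
$$L_y(\widehat\theta)\le L_y(\theta)+2\varepsilon M.\tag{4.7}$$

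By assumption, $\sqrt{r/n_*}\le\varepsilon M$. Lemmas 4.1 and 4.2 and Markov's inequality show that, with probability at least 0.9, every $h$ with $\Psi(h)=\delta^2$ satisfies
$$L_y(\theta+h)-L_y(\theta)\ge\frac{\beta\delta^2}3-2\varepsilon-C\varepsilon M>2\varepsilon M.$$
The last inequality fixes the absolute constant $C_1$. Convexity along rays extends the bound to all $h$ with $\Psi(h)\ge\delta^2$.

Together with (4.7), this gives $\Psi(\widehat\theta-\theta)\le\delta^2$ with probability at least 0.89. Lemmas 4.4 and 4.5 now yield $\mathbb EQ\ge r/(4\beta^2)$. This expectation averages over responses, so it is at most the worst-case expected query count. □

*Proof of Theorem 2.2.* We first show that
$$\mathcal Q(A,\varepsilon)\ge0.99r.\tag{4.8}$$
Take $b=A\theta$ with $\theta\sim\gamma$. The optimum is zero, so success requires $\widehat x=\theta$. Fix the seed and a set $S$ of fewer than $r$ rows. On runs that query exactly $S$, the output is determined by $A_S\theta$. It is correct for at most one point in each translate of $\ker A_S$, and these points form a null set. Hence $\mathbb P(Q\ge r)\ge0.99$, which proves (4.8).

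The quantity $r/(\varepsilon^2\nu)$ is continuous in $\varepsilon$, and at $\varepsilon=1$ it equals $r\le n_*$. If it exceeds $n_*$, increase $\varepsilon$ until equality holds. This cannot increase $\mathcal Q$ and does not change the claimed bound. We may thus assume $r/(\varepsilon^2\nu)\le n_*$.

Take $M=2\sqrt\nu$. If $\varepsilon M^2\le c_1$, apply Lemma 4.3 and Proposition 4.6. Otherwise $4\varepsilon\log(e/\varepsilon)>c_1$, so $\varepsilon$ is bounded below by an absolute constant, and (4.8) suffices. □

## 5 Related work and limitations

**Active regression.** The closest results are the Huber bounds of [17] and the absolute-loss bounds of [4, 18]. They concern the hardest design of a given rank. Theorem 2.2 applies to each design separately, and Theorem 2.1 shows that it is best possible for diffuse designs with $N\ge C_0r$ dividing $n$. To our knowledge, neither the upper nor the lower bound in (2.3) was previously known. Gajjar et al. [9] obtain savings from geometry in a different setting, where a constraint set reduces the effective dimension of least squares.

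**Robust regression with Gaussian features.** D'Orsi, Novikov, and Steurer [8] analyze the Huber estimator on Gaussian and well-spread designs under oblivious noise. Diakonikolas et al. [7] exploit large feature values to resist contamination of the responses. Both works estimate a parameter in a noise model. Our responses are arbitrary, and the criterion is relative loss.

Equal leverage scores and many distinct rows do not by themselves produce a saving. A familiar design shows this.

**Proposition 5.1 (Trigonometric regression gains nothing).** *Let $r=2k+1\le n$. Let $A$ evaluate a basis of the real trigonometric polynomials of degree at most $k$ at $n$ equally spaced points of the circle. For $0<\varepsilon\le1$,*
$$\mathcal Q(A,\varepsilon)\ge c\min\{n,r/\varepsilon^2\}.$$

The proof is in Appendix B.

**Limitations.** The saving over $r/\varepsilon^2$ is at most logarithmic in $1/\varepsilon$, and the rank disappears only when $\varepsilon$ is exponentially small in $r$. We work at constant confidence and do not optimize constants. Theorem 2.2 is not tight for every individual design, as Proposition 5.1 shows. Our results also do not determine which logarithms in the worst-case upper bound of [17] are necessary.

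## A Technical details for the upper bound

For independent standard Gaussian vectors in $\mathbb R^r$,
$$\mathbb E\Big\|\sum_{j\le k}v_jv_j^{\mathsf T}\Big\|\le3(k+r),\qquad\mathbb E\max_{j\le k}\|v_j\|^2\le2r+4\log k.\tag{A.1}$$
The first bound holds because the norm of a $k\times r$ Gaussian matrix has mean at most $\sqrt k+\sqrt r$ and variance at most one [20]. The second follows from $\mathbb Ee^{\|v_j\|^2/4}=2^{r/2}$ and Jensen's inequality.

*Proof of Lemma 3.4.* We establish each condition with probability at least 0.998 over the design.

*Condition (G1).* The upper bound follows from (A.1) and Markov's inequality. For the lower bound, every unit $h$ satisfies $\mathbb E\min\{|g^{\mathsf T}h|,1\}>0.6$. Symmetrization and contraction give
$$\mathbb E\sup_{\|h\|=1}\Big|\frac1N\sum_j\min\{|v_j^{\mathsf T}h|,1\}-\mathbb E\min\{|g^{\mathsf T}h|,1\}\Big|\le4\sqrt{r/N}.$$
For large $C_0$, this supremum is at most 0.1 with probability at least 0.999.

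*Condition (G2).* Intersections of at most $s$ halfspaces in $\mathbb R^r$ have VC dimension at most $2(r+1)s\log_2(3s)\le Crs^2$ [2]. For a class of VC dimension $D$, the expected uniform error of empirical probabilities from $N$ independent points is at most $C\sqrt{D/N}$ [20]. Here that bound is at most $C(r/N)^{1/4}$. Markov's inequality gives (G2) for large $C_0$.

*Condition (G3).* The $j$th sampled feature is $v_{\lceil Nt_j\rceil}$. Each of the $N$ vectors is selected at most $m/N+2$ times, and at most $\min\{m,N\}$ distinct vectors are selected. The selection is independent of the design, and $r\le\min\{m,N\}$. Averaging over both the design and the sample, (A.1) gives
$$\mathbb E\Big\|\sum_j\tilde a_j\tilde a_j^{\mathsf T}\Big\|\le6\Big(\frac mN+2\Big)\min\{m,N\}\le18m$$
and $\mathbb E\max_j\|\tilde a_j\|^2\le2r+4\log m$. Apply Markov's inequality to the two conditional expectations given the design. □

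## B Independent samples and the trigonometric design

*Proof of Corollary 2.4.* For the upper bound, assume $\varepsilon\le1/2$ and take $s=\lfloor1/\varepsilon\rfloor$. Gaussian features satisfy (G1) and (G2) directly, and (A.1) gives (G3) when $m\ge r$. Proposition 3.3 applies.

For the lower bound, take $N=\infty$, $M=2\sqrt\nu$, and $\mu$ uniform on the unit sphere. If $\varepsilon M^2>c_1$, the noiseless argument for (4.8) suffices. Otherwise choose $\beta$ and the prior as in Proposition 4.6. Given $\theta$ and a feature $a$, put
$$u=a/\|a\|,\qquad y\sim P_{u^{\mathsf T}\theta},\qquad b=\Gamma\|a\|y,\qquad\Gamma=\frac1{\varepsilon\,\mathbb E\|a\|}.$$
The radius and direction of $a$ are independent, so
$$\mathcal L_\theta(x)-\frac\varepsilon2\le\frac{\mathbb EH(\Gamma a^{\mathsf T}x-b)}{\Gamma\,\mathbb E\|a\|}\le\mathcal L_\theta(x).$$
A successful output $\widehat x=\Gamma\widehat\theta$ thus has $\mathcal L_\theta(\widehat\theta)\le\mathcal L_\theta(\theta)+2\varepsilon M$. Lemma 4.1 and the choice of $\beta$ give $\Psi(\widehat\theta-\theta)\le\delta^2$.

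The $m$ sampled features are independent of $\theta$. Applying Lemma 4.5 conditionally on them gives $\mathrm I(\theta;\widehat\theta)\le4\beta^2m$. Lemmas 4.3 and 4.4 then imply $m\ge cr/(\varepsilon^2\nu)$. □

*Proof of Proposition 5.1.* Define the unit vectors
$$u(t)=r^{-1/2}\big(1,\sqrt2\cos t,\sqrt2\sin t,\dots,\sqrt2\cos kt,\sqrt2\sin kt\big).$$
Since $n>2k$, the uniform measure on the vectors $u_i=u(2\pi i/n)$ satisfies (4.1). The rows $(r/n)u_i$ are therefore in Lewis position. All leverage scores equal $r/n$, so $n_*=n$.

A trigonometric polynomial $p$ of degree at most $k$ satisfies Bernstein's inequality $\|p'\|_\infty\le k\|p\|_\infty$. Every point of the circle is within $\pi/(4r)$ of a uniform grid of $4r$ points, and $k\pi/(4r)<1/2$. Hence $|p|\le3$ on this grid implies $\|p\|_\infty\le6$. Taking $p(t)=u(t)^{\mathsf T}\theta$ and $M=6$, Šidák's inequality gives
$$\gamma(\Theta)\ge(1-e^{-9/2})^{4r}\ge e^{-r}$$
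for every $\varepsilon$.

Increase $\varepsilon$ if necessary so that $r/\varepsilon^2\le n$. If $36\varepsilon\le c_1$, apply Proposition 4.6. Otherwise apply (4.8). □
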